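# Inference in covariate-adjusted bipartite networks with one unknown link function per actor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bipartite network with $m$ actors and $n$ events, in which the mean weight of an edge is an increasing function of an event parameter plus a linear covariate term. This link function is unknown and may differ for every actor. Actors are independent, while the edges of one actor may be dependent, subject to a Bernstein-type bound and a variance lower bound. Actor degrees may stay bounded, so that no link can be estimated. We assume that the links have $s\ge3$ bounded derivatives and slopes bounded below, that covariates and event parameters are bounded, and that $m$ and the event degree $D$ grow polynomially in $n$. We also impose a design condition, which we verify for a class of product covariates with continuous event attributes. Up to an arbitrarily small power of $n$, the minimax rate for the covariate coefficient, normalized in scale, is then
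$$(nD)^{-1/2}+D^{-s/2}+n^{-s}.$$
When $D=n^{\lambda+o(1)}$ with $1/(s-1)<\lambda<2s-1$, a moment estimator attains the parametric rate and is asymptotically normal without bias. Without the design condition, bounded actor degrees rule out every polynomial minimax rate, even if the link is known.

## 1 Introduction

Bipartite networks record ties between two kinds of nodes, called actors and events, such as viewers and films or customers and products. The two sides are often very unequal. A film collects many ratings, whereas a typical viewer supplies a few. Viewers also differ in how they turn a preference into a response. We ask what can be learned about covariate effects in this situation.

Wu, Wang and Yan (2026) model the edge between actor $i$ and event $j$ by a known distribution with mean $\mu(\alpha_i+\beta_j+z_{ij}^\top\gamma)$. They prove consistency and asymptotic normality of a moment estimator when $m\asymp n$ and three derivatives of $\mu$ are controlled. In their logistic illustration, the network density must be of larger order than $(\log n/n)^{1/20}$. They ask whether the density restriction can be relaxed, and they leave dependence between edges open.

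Related work mostly follows one of two routes. With a known link, one conditions on degrees in the logistic case (Graham, 2017; Jochmans, 2018), or corrects the bias when both kinds of degree grow (Fernández-Val and Weidner, 2016; Li, Shi and Zheng, 2024; Yan, Li and Zhang, 2026). With an unknown link, Gao (2020) studies identification, while Candelaria (2020) and Qu et al. (2024) estimate $\gamma$ through a special regressor with large support. Zeleneev (2026) allows nonparametric heterogeneity by comparing nodes with similar rows. The closest model to ours is the panel model of Chen, Gao and Li (2013). There every unit has its own link, which is estimated from a long series.

In this paper the incidental parameter of an actor is an entire function, and the actor may have a single edge. Under the conditions of Section 4, we obtain three results.

1. We determine the minimax exponent for $\gamma$ at every polynomial event degree $D$ (Theorems 1 and 3). It depends neither on $m$ nor on the actor degrees. The lower bound uses one common link, so allowing $m$ links costs nothing in the exponent.
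2. For $1/(s-1)<\lambda<2s-1$, we give confidence intervals for every linear contrast of $(\beta,\gamma)$ (Theorem 2). The parametric rate is impossible outside the closure of this range. For $s=3$ and $m\asymp n$, the critical density is $n^{-1/2}$.
3. If the design condition is dropped, the actor degrees limit the rate (Theorem 3(b)).

The reason for the first result is that an actor with few edges still faces many events. Events with nearly the same index for that actor can be compared whatever the link is. The difficulty is that the index contains the unknown $\beta_j$, and the bias from estimating these must be removed to high order.

Several tools are borrowed. Our starting value adapts the rank estimators of Han (1987) and Cavanagh and Sherman (1998). Removing a link by local fitting goes back to Ichimura (1993). Evaluating polynomials on independent subsamples is a device from functional estimation (Nemirovski, 2000; Koltchinskii and Li, 2023). Bonhomme, Jochmans and Weidner (2024) use higher-order orthogonality for the same purpose in likelihood models. Moment matching for lower bounds follows Lepski, Nemirovski and Spokoiny (1999).

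Section 2 gives the model and Section 3 the estimator. Section 4 states the results, Section 5 applies them, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 A bipartite network model with actor-specific links

Let $x_{ij}$ be the weight of the edge between actor $i$ and event $j$. Let $z_{ij}\in\mathbb R^p$ be its nonrandom covariate, with $p\ge2$ fixed. The rows $x_i=(x_{i1},\dots,x_{in})^\top$ are independent, and
$$\mathbb E x_{ij}=\rho_i\,g_i(\pi_{ij}),\qquad \pi_{ij}=\beta_j+z_{ij}^\top\gamma .\tag{1}$$
The activity levels $\rho_i\in(0,1]$ and the increasing links $g_i$ are unknown. Put
$$D=\sum_{i=1}^m\rho_i,\qquad N=nD .$$
Thus $D$ is the order of an event degree and $N$ is the order of the total edge weight.

**Example 1** (Additive degree parameters). The model of Wu, Wang and Yan (2026) has $\rho_ig_i(x)=\mu(\alpha_i+x)$.

**Example 2** (One choice per actor). Actor $i$ selects the event that maximizes $\pi_{ij}$ plus noise, where the noise is i.i.d. over events. The edges of a row are then dependent. Section 5.2 shows that (1) holds, with a link that depends on $i$ even if all actors share one noise distribution.

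The links absorb shifts and positive rescalings of the index. We therefore assume that the first coefficient is positive, and set
$$\gamma_1=1,\qquad \textstyle\sum_j\beta_j=0 .$$
Write $\theta=(\beta,\gamma)$, with true value $\theta^*$. Unless marked otherwise, $\pi_{ij}$ is evaluated at $\theta^*$.

## 3 Moment estimation

The construction uses the quantities $C,L,s,\lambda$ from Section 4.2. Differences of parameters lie in
$$\mathcal E=\{e=(b,c)\in\mathbb R^n\times\mathbb R^p:\ \textstyle\sum_jb_j=0,\ c_1=0\},\qquad \langle e,e'\rangle=n^{-1}b^\top b'+c^\top c'.$$
Give $\mathbb R^n$ the inner product $n^{-1}y^\top y'$. Define $(B_ie)_j=b_j+z_{ij}^\top c$, and let $B_i^*$ be the adjoint of $B_i$. Then $\sum_iB_i^*x_i$ lists the centered event degrees and the scaled covariate totals. We use these moments after removing each actor's link.

Take a pilot value $\tilde\theta$, with indices $\tilde\pi_{ij}$, and a bandwidth $h$. The *bins* of actor $i$ are the sets $S=\{j:lh\le\tilde\pi_{ij}<(l+1)h\}$, $l\in\mathbb Z$. For $j\in S$ put $t_j=\tilde\pi_{ij}/h-l$, and define
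$$\Phi_S(e)=\big(\{t_j+(B_ie)_j/h\}^r\big)_{j\in S,\ 0\le r<s}.$$
Call $S$ *regular* if the smallest eigenvalue of $\Phi_S(0)^\top\Phi_S(0)$ is at least $nh/(L\log n)$.

Let $Q_i(e)$ be block diagonal, with block $I-\Phi_S(e)\Phi_S(0)^+$ on each regular bin and zero elsewhere. Here $+$ denotes the pseudoinverse. Then $Q_i:=Q_i(0)$ is an orthogonal projection. For an integer $k$ chosen below, put $R_i(e)=Q_i(e)^k$.

Let $\hat G_i$ be diagonal. On a regular bin it equals $h^{-1}$ times the coefficient of $t$ in $\Phi_S(0)^+x_{i,S}$, and elsewhere it is zero.

Assign the actors independently to a fixed number of folds. Each auxiliary fold $I$ has probability $q_I=1/\log n$, and the main fold $I_0$ has the remaining probability $q_0\to1$. For distinct folds $I,I'$, define
$$\Psi_I(e)=\frac1{q_ID}\sum_{i\in I}B_i^*R_i(e)x_i,\qquad \hat V=\frac1{q_{I'}D}\sum_{i\in I'}B_i^*\hat G_iQ_iB_i,\qquad \Gamma_I(e)=e+\hat V^{-1}\Psi_I(e).$$
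The factor $D$ cancels in $\Gamma_I$. If $\hat V$ is singular, read $\hat V^{-1}$ as zero.

The Newton map $\Gamma_I$ is a polynomial of degree at most $K=k(s-1)$. Any such polynomial can be written as $P(e)=\sum_rP_r(e,\dots,e)$, with $P_r$ symmetric and $r$-linear. Its *polar form* is
$$P[e^1,\dots,e^K]=\sum_{r=0}^K\binom Kr^{-1}\sum_{l_1<\dots<l_r}P_r(e^{l_1},\dots,e^{l_r}).$$
It is affine in each argument and equals $P$ on the diagonal. Expectations therefore pass through it when its arguments are independent.

Set $\eta=n^{-\min\{\lambda/2,\,1,\,(1+\lambda)/4\}}$. Fix $\delta>0$ with $n^\delta\le\eta^{-1/2}$, and put $h_*=\eta n^\delta$ and $k=\lceil s/\delta\rceil$. Each use of data below takes a new fold.

**Step 1 (ranks).** Let $r_{ij}(\theta)$ be $n^{-1}$ times the rank of $\pi_{ij}(\theta)$ in row $i$, with ties broken by $j$. Let $\bar\theta$ maximize $\sum_{i\in I_1}\sum_jx_{ij}r_{ij}(\theta)$ over normalized parameters with $|\beta_j|,|\gamma|\le C$. For each $j$, let $\tilde\beta_j$ maximize
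$$U_j(y)=\frac1N\sum_{i\in I_2}\sum_{j'}(x_{ij}-x_{ij'})1\{y+z_{ij}^\top\bar\gamma>\bar\pi_{ij'}\},\qquad |y|\le C.$$
Center $\tilde\beta$, and set $\tilde\theta=(\tilde\beta,\bar\gamma)$ and $a=\eta^{1/24}$.

**Step 2 (refinement).** Using $h=a^{1/2}$, replace $\tilde\theta$ by $\tilde\theta+\Gamma_I(0)$, and then replace $a$ by $\max(a^{5/4},\eta)$. Repeat until $a=\eta$.

**Step 3 (bias removal).** Keep $\tilde\theta$ fixed and take a complete $K$-ary tree of height $k+1$. Each vertex has its own fold, and the root has $I_0$. A leaf outputs $\Gamma_I(0)$ with $h=\eta^{1/2}$. Any other vertex outputs $\Gamma_I[e^1,\dots,e^K]$ with $h=h_*$, where $e^1,\dots,e^K$ are the outputs of its children. One matrix $\hat V$ is used for each of the two bandwidths. The estimator $\hat\theta$ is $\tilde\theta$ plus the output of the root.

For $f\in\mathcal E$, we estimate the variance of $\langle f,\hat\theta\rangle$ from the quantities at the root:
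$$\hat\sigma^2(f)=\sum_{i\in I_0}\hat\xi_i^2,\qquad \hat\xi_i=\frac1{q_0D}\big\langle\hat V^{-1}f,\ B_i^*R_i[e^1,\dots,e^K]x_i\big\rangle .$$

## 4 Asymptotic properties

### 4.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the normalized norms of Section 3, and $\|\cdot\|_\infty$ for the largest absolute coordinate. Put $\mu_i=\mathbb Ex_i$ and $\varepsilon_i=x_i-\mu_i$. The letter $C$ denotes fixed constants. The quantity $L\ge2$ may be constant or may grow as $n^{o(1)}$.

Fix $\tau=n^{-1+o(1)}$ with $\tau\ge1/n$. For each actor, partition the line into consecutive intervals of length $\tau$, called *cells*. Given an interval $T_i$, define
$$H_i(e)=\min_\varphi\frac1n\sum_{j:\,\pi_{ij}\in T_i}\{(B_ie)_j-\varphi(\pi_{ij})\}^2,$$
where $\varphi$ ranges over functions that are constant on cells. This quadratic form measures the part of a parameter change that the link of actor $i$ cannot absorb.

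### 4.2 Consistency

**Condition 1.** $m\le n^C$ and $D=n^{\lambda+o(1)}$ for a fixed $\lambda>0$. Also $|\beta_j^*|,|\gamma^*|,|z_{ij}|\le C$.

**Condition 2.** For a fixed integer $s\ge3$, each $g_i$ is $s$ times continuously differentiable on an interval containing $\pi_{i1},\dots,\pi_{in}$. On that interval, $g_i,g_i'\ge1/L$ and $|g_i^{(r)}|\le L$ for $0\le r\le s$.

**Condition 3.** If $\|w\|_\infty\le1/L$, then $\log\mathbb E\exp(w^\top\varepsilon_i)\le L\rho_i|w|^2$. If $\sum_jw_j=0$, then $\mathrm{Var}(w^\top\varepsilon_i)\ge\rho_i|w|^2/L$.

**Condition 4.** The cells and the intervals $T_i$ can be chosen so that:

(a) every cell contains at most $Ln\tau$ of $\pi_{i1},\dots,\pi_{in}$, and every cell within distance $1/L$ of $T_i$ contains at least $n\tau/L$ of them;

(b) $\sum_i\rho_iH_i(e)\ge(D/L)\|e\|_2^2$ for all $e\in\mathcal E$.

No individual $\rho_i$ is bounded below. Condition 4(a) says that the indices are spread out, and 4(b) plays the role of a positive definite information matrix. The estimator uses neither the cells nor the $T_i$. Here is a sufficient condition, in which $\circ$ is the entrywise product.

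**Proposition 1.** *Let $z_{ij}=u_i\circ v_j$, with $|u_i|,|\gamma^*|\le C$ and $m\le n^C$. Suppose that the pairs of actors with $\min_l|u_{il}-u_{i'l}|\ge1/C$ have total weight $\sum\rho_i\rho_{i'}\ge D^2/C$. Suppose that, before centering, the $(\beta_j^*,v_j)$ are i.i.d. in the unit ball of $\mathbb R^{1+p}$. Let their density be at most $C$, and at least $1/C$ on a concentric ball of radius $1-o(1)$. Then, with probability tending to one, Condition 4 holds with constant $L$ and $\tau=(\log n)^2/n$.*

Two types of actor are enough. The density need not be smooth, and $\beta_j^*$ may depend on $v_j$. Define
$$\psi(\lambda)=\min\{(1+\lambda)/2,\ s\lambda/2,\ s\}.$$

**Theorem 1.** *Under Conditions 1–4,*
$$|\hat\gamma-\gamma^*|=O_p\big(n^{-\psi(\lambda)+(s+1)\delta}\big),\qquad \|\hat\beta-\beta^*\|_\infty=O_p(\eta n^\delta).$$

### 4.3 Asymptotic normality

**Theorem 2.** *Assume Conditions 1–4 and $1/(s-1)<\lambda<2s-1$. Take $\delta$ so small that $h_*^s\le n^{-(1+\lambda)/2-\delta}$, which is possible in this range. For every nonrandom sequence $f\in\mathcal E\setminus\{0\}$,*
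$$\frac{\langle f,\hat\theta-\theta^*\rangle}{\hat\sigma(f)}\rightsquigarrow N(0,1),\qquad \hat\sigma(f)=O_p\big(L^{5/2}N^{-1/2}\|f\|_2\big).$$
*In particular, if $L$ is bounded, then $|\hat\gamma-\gamma^*|=O_p(N^{-1/2})$ and $\hat\beta_j-\beta_j^*=O_p(D^{-1/2})$.*

Both theorems hold along every sequence of models that satisfies the conditions, and hence uniformly over such models.

### 4.4 Lower bounds

Fix sequences $D=n^{\lambda+o(1)}$ and $m$ with $D\le m\le n^C$. Let $C,L$ be sufficiently large constants and $\tau=(\log n)^2/n$. Let $\mathcal M_n$ consist of the designs and distributions that satisfy Conditions 1–4 with $\rho_i=D/m$ and have independent binary edges with
$$\mathbb P(x_{ij}=1)=(D/m)\,G(\alpha_i+\pi_{ij})$$
for one common function $G$.

**Theorem 3.** *Let $\delta>0$.*

*(a) With the infimum over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{\mathcal M_n}\ \mathbb P\big(|\check\gamma-\gamma^*|\ge n^{-\psi(\lambda)-\delta}\big)\ge\tfrac12 .$$
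*For $\lambda\le2s-1$, this remains true if $G$ is revealed to the estimator.*

*(b) If Condition 4 is removed from $\mathcal M_n$, the same bound holds with threshold $(1+N/m)^{-s/2}n^{-\delta}$, even if $G$ is revealed.*

**Remark 1.** The ratio $N/m$ is the order of the average actor degree. When it is bounded, part (b) excludes every polynomial rate, whereas Theorem 2 gives the parametric rate under Condition 4. The least favorable links vary with $n$. Theorem 3 therefore concerns the smoothness class, and not one fixed link such as the logistic.

## 5 Applications

### 5.1 The logistic, Poisson and probit models

Take Example 1 with independent edges and a fixed positive first coefficient, which we absorb into the scale of the link. Let $\alpha_i\le C$, and put $\rho_i=\mu(\alpha_i)/\mu(C)$.

For the logistic and Poisson models, Condition 2 holds for every $s$ with constant $L$, however negative $\alpha_i$ is. For the probit model it holds with $L=\exp\{O(\sqrt{\log n})\}$ if $\alpha_i\ge-C\sqrt{\log n}$. This allows any polynomially small density. Bernoulli and Poisson variables satisfy $\log\mathbb Ee^{w(x-\mathbb Ex)}\le w^2\,\mathbb Ex$ for $|w|\le1$, and here their variances are comparable to their means. This gives Condition 3.

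**Corollary 1.** *Let each actor follow one of these three models, not necessarily the same one, and assume Conditions 1 and 4. For every $\lambda>0$, Theorem 2 applies with any integer $s\ge3$ that exceeds both $1+1/\lambda$ and $(1+\lambda)/2$.*

### 5.2 The multinomial choice model

In Example 2, let the noise of actor $i$ have distribution function $F_i>0$, and put $\phi_i=F_i'/F_i$. Assume that
$$-\phi_i'\ge\phi_i/C,\qquad |\phi_i^{(r)}|\le C\phi_i\quad(1\le r\le s),\tag{2}$$
with continuous derivatives. This is an infinite-dimensional class containing the Gumbel law, for which $\phi_i(t)=e^{-t}$.

The probability of choosing $j$ is $n^{-1}g_i(\pi_{ij})$, where
$$g_i(x)=n\int\phi_i(t-x)\prod_{j'}F_i(t-\pi_{ij'})\,dt .$$
By (2), $g_i'\ge g_i/C$ and $|g_i^{(r)}|\le Cg_i$. The values $g_i(\pi_{ij})$ average to one, so Condition 2 holds with constant $L$. For choice probabilities $p_j\asymp1/n$, we have
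$$\log\mathbb Ee^{w^\top\varepsilon_i}\le\sum_jp_j(e^{w_j}-1-w_j),\qquad \mathrm{Var}(w^\top\varepsilon_i)=\min_y\sum_jp_j(w_j-y)^2,$$
which gives Condition 3. Here $\rho_i=1/n$ and $N=m$.

**Corollary 2.** *Assume (2) and Conditions 1 and 4, with constant $L$. If $m=n^{\omega+o(1)}$ with $s/(s-1)<\omega<2s$, then $\hat\gamma$ is $\sqrt m$-consistent and Theorem 2 applies.*

Thus one choice per actor suffices, although each actor has a different unknown noise law and each event has an unknown effect.

## 6 Summary and discussion

We have found the minimax exponent for covariate effects when each actor has an unknown link, and given normal inference in the interior of the parametric range. Under Condition 4, the rate depends only on the number of events and on their degrees.

These results do not contain those of Wu, Wang and Yan (2026). We recover $\gamma$ only up to scale, we keep the event parameters bounded, and we do not estimate actor parameters. Proposition 1 needs continuous event attributes, so it does not cover their purely categorical examples. We do not settle the two endpoints of the parametric range, subpolynomial factors, efficiency, or dependence between actors. Finally, Step 1 is a combinatorial optimization and Step 3 uses many folds. The estimator establishes what is attainable, and a practical version remains to be developed.

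## Appendix: Proofs

### A.1 Conventions and standard inequalities

Write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le n^{o(1)}B$ uniformly over actors, bins and vectors. Write $X\prec B$ if $(\mathbb E|X|^r)^{1/r}\lesssim B$ for every fixed $r$. This relation is preserved under maxima of polynomially many variables. It implies $|X|\lesssim B$ with probability tending to one, abbreviated w.h.p.

For nonrandom vectors $w_i$, put $v=\sum_i\rho_i|w_i|^2$ and $M=\max_i\|w_i\|_\infty$. Condition 3 and Chernoff's method give
$$\mathbb P\Big(\Big|\sum_iw_i^\top\varepsilon_i\Big|>2L(\sqrt{vx}+Mx)\Big)\le2e^{-x}.\tag{3}$$
For $|w|=1$, Condition 3 also gives $\mathbb E\cosh(w^\top\varepsilon_i/L)\le1+2\rho_i$. Hence
$$\mathbb E(w^\top\varepsilon_i)^r\lesssim\rho_i|w|^r\qquad(r\ge2\text{ even}).\tag{4}$$

We use two facts from Tropp (2012). The first is the matrix Chernoff bound. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$, and that their expected sum is at least $vI$. Then their sum is at least $vI/2$, except with probability $de^{-v/(8R)}$.

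The second follows from the tail bound for matrix Rademacher series and symmetrization. For independent matrices or vectors $Y_i$ of dimension at most $d$,
$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|^r\le(C_r\log 2d)^{r/2}\,\mathbb E\Big(\sum_i\|Y_i\|^2\Big)^{r/2}.$$
Combined with Rosenthal's inequality, this shows that for $d\le n+p$,
$$\sum_i\mathbb E\|Y_i\|^r\lesssim t^r\ \text{ for all even }r\ge2\quad\Longrightarrow\quad\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\prec t.\tag{5}$$

By Condition 4(a), an interval of length $t\ge1/n$ contains $\lesssim nt$ indices of any actor. If $t\ge3\tau$ and the interval lies within distance $1/L$ of $T_i$, it contains at least $nt/(3L)$ indices of actor $i$.

Since $H_i(e)\le C\|e\|_2^2$, the matrix Chernoff bound shows that w.h.p. every fold satisfies
$$\sum_{i\in I}\rho_iH_i(e)\ge\frac{q_ID}{2L}\|e\|_2^2\quad\text{for all }e,\qquad \min_j\sum_{i\in I}\rho_i1\{\pi_{ij}\in T_i\}\gtrsim D.\tag{6}$$
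The second inequality follows from the first. Take $c=0$ and let $b$ be the centered indicator of $j$, so that $H_i(e)\le n^{-1}1\{\pi_{ij}\in T_i\}$.

### A.2 The starting value

**Lemma 1.** *After Step 1, $\|\tilde\theta-\theta^*\|_\infty\lesssim\eta^{1/24}$ w.h.p.*

*Proof.* The ranks are determined by the signs of at most $mn^2$ affine functions of $\theta$. There are therefore $\exp\{O(n\log n)\}$ rank arrays. By (3), the noise in the first objective is $\lesssim n\sqrt D\lesssim N\eta$ w.h.p., uniformly in $\theta$.

Call a pair of events discordant for $i$ if $\bar\theta$ and $\theta^*$ order it differently. Then
$$\sum_jg_i(\pi_{ij})\{r_{ij}(\theta^*)-r_{ij}(\bar\theta)\}=\frac1n\sum_{\{j,j'\}\text{ discordant}}|g_i(\pi_{ij})-g_i(\pi_{ij'})|.$$
The sum of these terms over $I_1$, with weights $\rho_i$, is $\lesssim N\eta$. Let $n^2\iota_i$ be the number of discordant pairs. Only $\lesssim n^2\eta^{1/2}$ pairs have indices within $\eta^{1/2}$ of each other, and $g_i'\ge1/L$. Hence $\sum_{I_1}\rho_i\iota_i\lesssim D\eta^{1/2}$.

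Let $\pi_i^\sharp$ be the vector $\bar\pi_i$ rearranged to increase in the true order. The sets $\{j:\bar\pi_{ij}>y\}$ and $\{j:\pi^\sharp_{ij}>y\}$ have equal size. If each has $r$ elements outside the other, these elements form $r^2$ discordant pairs. Integrating over $y$ gives $n^{-1}\sum_j|\bar\pi_{ij}-\pi_{ij}^\sharp|\le C\iota_i^{1/2}$.

The oscillations of $\pi_i^\sharp$ over the cells sum to $O(1)$, and each cell holds $\lesssim1$ events. Moreover, $\pi_i$ is within $\tau$ of a function constant on cells. All these vectors are bounded, so $H_i(\bar\theta-\theta^*)\lesssim\iota_i^{1/2}+1/n$. By (6) and the Cauchy–Schwarz inequality, $\|\bar\theta-\theta^*\|_2\lesssim\eta^{1/8}$.

Let $U_j^0$ be $U_j$ with $x$ replaced by its mean and $\bar\theta$ replaced by $\theta^*$. Given $\bar\theta$, the indicators in $U_j$ have at most $mn+1$ patterns. By (3), replacing $x$ costs $\lesssim D^{-1/2}$ w.h.p., uniformly in $j$ and $y$.

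Replacing $\bar\theta$ changes an indicator only if $|\bar\pi_{ij'}-\pi_{ij'}|>\eta^{1/12}$ or $|y+z_{ij}^\top\gamma^*-\pi_{ij'}|\le2\eta^{1/12}$. Each case concerns a fraction $\lesssim\eta^{1/12}$ of the events $j'$. Thus $\sup_{j,y}|U_j-U_j^0|\lesssim\eta^{1/12}$.

Finally, $U_j^0(\beta_j^*)-U_j^0(y)$ is the sum of $N^{-1}\rho_i|g_i(\pi_{ij})-g_i(\pi_{ij'})|$ over $i\in I_2$ and over $\pi_{ij'}$ between $\pi_{ij}$ and $\pi_{ij}+y-\beta_j^*$. Suppose that $|y-\beta_j^*|\ge t$, where $6\tau\le t\le1/L$. By (6), the actors with $\pi_{ij}\in T_i$ make this sum $\gtrsim t^2$. Hence $\max_j|\tilde\beta_j-\beta_j^*|\lesssim\eta^{1/24}$, and centering at most doubles the error. ∎

### A.3 The Newton map

Let $(a,h)$ be any pair used in Step 2 or Step 3, and put $\kappa=a/h+h$. In every case $a\ge\eta$, $\kappa$ is polynomially small, and $(a/h)^k\le h^s$. Define
$$e^*=\theta^*-\tilde\theta,\qquad \|e\|_h=\|e\|_2+h^{1/2}\|e\|_\infty .$$
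"Both norms" will mean the operator norms induced by $\|\cdot\|_2$ and $\|\cdot\|_h$.

Let $\bar\Gamma_I$ be $\Gamma_I$ with $x_i$ replaced by $\mu_i$ for $i\in I$, and put $Z_I=\Gamma_I-\bar\Gamma_I$. Write $\partial_l$ for the derivative of a polar form in its $l$th argument. It does not depend on that argument.

**Lemma 2.** *Suppose that $\|e^*\|_\infty\lesssim a$ w.h.p. Then w.h.p. the pilot, the fold assignment and $\hat V$ are such that the following hold for every unused fold $I$. Here $e^1,\dots,e^K,f\in\mathcal E$ are arbitrary, $\|f\|_2=1$, and $u=\max_l\|e^l\|_\infty/h$.*

*(i) $\sum_{i\in I_0}\rho_i\|Q_iB_ie\|_2^2\ge D\|e\|_2^2/(5L)$ for all $e$, and the eigenvalues of $\hat V$ lie in $[(CL^2)^{-1},CL]$.*

*(ii) $\|\bar\Gamma_I(e^*)-e^*\|_h\lesssim h^s$.*

*(iii) $\|\partial_l\bar\Gamma_I[e^1,\dots,e^K]\|\lesssim\kappa+u(1+u)^K$ in both norms.*

*(iv) With respect to the data in $I$,*
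$$\langle f,Z_I(0)\rangle\prec N^{-1/2},\qquad \langle f,Z_I[e^1,\dots,e^K]-Z_I(0)\rangle\prec u(1+u)^KN^{-1/2}.$$

*Proof.* **Bins.** An actor has $\lesssim1/h$ nonempty bins, each of size $\lesssim nh$. On a regular bin, the entries of $\Phi_S(0)^+$ are $\lesssim1/(nh)$. Consider a block diagonal matrix with blocks $A_S\Phi_S(0)^+$, where the $A_S$ have bounded entries. It has norm $\lesssim1$ on $\|\cdot\|_2$ and on $\|\cdot\|_\infty$. From $\|\cdot\|_2$ to $\|\cdot\|_\infty$, its norm is $\lesssim h^{-1/2}$.

A bin containing an event with $\pi_{ij}\in T_i$ is regular. Indeed, fix $s$ separated subintervals of $[0,1)$. Since $a/h$ is polynomially small, each contains at least $nh/(CL)$ of the $t_j$. The values of a polynomial of degree below $s$ at one point from each subinterval control its coefficients. So the Gram matrix is at least $nh/(CL)$ times the identity.

Next we show that
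$$H_i(e)\le2\|Q_iB_ie\|_2^2+\tilde O(a/h)\|e\|_2^2.\tag{7}$$
Let $y=B_ie$. On a regular bin, $y-Q_iy$ is a polynomial in $t_j$. Its coefficient norm $M_S$ satisfies $\sum_ShM_S^2\lesssim\|y\|_2^2$.

If all events of a cell lie in $S$, this polynomial varies by $\lesssim(a/h)M_S$ on the cell, and we let $\varphi$ be one of its values there. On a cell that meets more than one bin, let $\varphi=0$. Such cells contain $\lesssim na$ events of each bin. The normalized squared error is $\lesssim\sum_S\{h(a/h)^2+a\}M_S^2$, which proves (7). Together with (6), this gives the first claim of (i).

**The mean of a row.** On each regular bin choose one true index $\pi_S$. Let $G_i$ be diagonal, equal to $g_i'(\pi_S)$ on that bin and zero off the regular bins. Taylor's theorem gives
$$\mu_{i,S}=\rho_i\{\Phi_S(e^*)\zeta+\tilde O(h^s)\},\qquad |\zeta_r|\lesssim h^r,\quad \zeta_1=hg_i'(\pi_S)+\tilde O(h^2).\tag{8}$$
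On $S$ we have $Q_i(e)\Phi_S(e)=\Phi_S(e)\{I-\Phi_S(0)^+\Phi_S(e)\}$. At $e=e^*$, the matrix in braces has norm $\lesssim a/h$. Applying this identity $k$ times gives
$$\|R_i(e^*)\mu_i\|_\infty\lesssim\rho_ih^s.\tag{9}$$

For every $e$, the matrix $Q_i(e)$ annihilates vectors that are constant on bins. In $R_i(e)\mu_i$ we may therefore drop $\zeta_0$, and replace $\mu_i$ on $S$ by a vector of the form
$$\rho_i\{hg_i'(\pi_S)\,t+\tilde O(h\kappa)\}.\tag{10}$$
Let $P_{ir}$ be the $r$-linear part of $R_i(e)\mu_i$. For $r\ge1$ and $\bullet\in\{2,\infty\}$, we claim that
$$\|P_{ir}(e^1,\dots,e^r)\|_\bullet\lesssim\rho_ih^{1-r}\|e^1\|_\bullet\prod_{l\ge2}\|e^l\|_\infty.\tag{11}$$
Each term of $P_{ir}$ is a product of matrices $\mathrm{diag}(B_ie^l/h)$ and of the bounded block matrices above, applied to (10). Bound everything to the right of $\mathrm{diag}(B_ie^1/h)$ in $\|\cdot\|_\infty$, and everything to its left in $\|\cdot\|_\bullet$. This proves (11).

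Also, $Q_i(e)t=-B_ie/h$ on a regular bin. The linear part of $R_i(e)t$ is therefore $-Q_iB_ie/h$. Applying the preceding argument to the remainder in (10) gives
$$\|P_{i1}(e)+\rho_iG_iQ_iB_ie\|_\bullet\lesssim\rho_i\kappa\|e\|_\bullet.\tag{12}$$

**The Jacobian.** Let $A$ be diagonal and constant on bins. Then $AQ_iy$ has mean zero for every $y$. The $j$th event coordinate of $B_i^*AQ_iB_ie$ is consequently
$$d_jb_j+\langle\nu_j,e\rangle,\qquad d_j=A_{jj}1\{j\text{ is in a regular bin}\},\quad \|\nu_j\|_2\lesssim h^{-1/2}\|A\|.\tag{13}$$
For any operator whose event coordinates have the form $d_jb_j+\langle\nu_j,e\rangle$, the norm induced by $\|\cdot\|_h$ is at most a constant times the sum of its spectral norm, $\max_j|d_j|$ and $h^{1/2}\max_j\|\nu_j\|_2$.

Let $\mathcal P$ be the set of actors not used for the pilot, and let $q_{\mathcal P}$ be the total probability of their folds. Given the earlier folds and their data, these actors join the remaining folds independently, with probabilities $q_I/q_{\mathcal P}$. Define
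$$V_I=\frac1{q_ID}\sum_{i\in I}\rho_iB_i^*G_iQ_iB_i,\qquad V=V_{\mathcal P}.$$
Since $I_0\subset\mathcal P$, the eigenvalues of $V$ lie in $[(5L^2)^{-1},CL]$. By (6), its coefficients $d_j$ are $\gtrsim1$. Solving (13) for $b_j$ gives $\|b\|_\infty\lesssim\|Ve\|_\infty+h^{-1/2}\|e\|_2$. Hence $\|V^{-1}\|\lesssim1$ in both norms.

By (10), $\|\mathbb E\hat G_i-\rho_iG_i\|\lesssim\rho_i\kappa$. Each slope in $\hat G_i$ is a linear form in $x_i$ of Euclidean norm $\lesssim(nh^3)^{-1/2}$. Summing (4) over the bins gives
$$\mathbb E\|\hat G_i\|^r\lesssim\rho_i\{1+(nh^4)^{-1/2}\}^r\qquad(r\ge2\text{ even}).$$
Apply (5) to the summands of $\hat V$ and $V_I$, and also to their coefficients $d_j$ and $h^{1/2}\nu_j$. We obtain, w.h.p. and in both norms,
$$\|\hat V-V\|+\|V_I-V\|\lesssim\kappa+D^{-1/2}+N^{-1/2}h^{-2}\lesssim\kappa.$$
This completes (i) and shows that $\|\hat V^{-1}\|\lesssim1$ in both norms.

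**Conclusion.** Claim (ii) follows from (9). By (12), the linear part of $\bar\Gamma_I$ is $\hat V^{-1}\{\hat V-V_I+\tilde O(\kappa)\}$. The higher parts are bounded by (11). This proves (iii).

For (iv), write
$$\langle f,Z_I(0)\rangle=\sum_{i\in I}w_i^\top\varepsilon_i,\qquad w_i=\frac{Q_iB_i\hat V^{-1}f}{q_IN},\qquad |w_i|\lesssim\frac{\sqrt n}N,\tag{14}$$
and apply (3). For the second bound, replace $Q_i$ by the transpose of $R_i[e^1,\dots,e^K]-Q_i$. The spectral norm of this matrix is $\lesssim u(1+u)^K$. ∎

### A.4 Proofs of Theorems 1 and 2

Take first $h=a^{1/2}$. Change the arguments of $\bar\Gamma_I$ from $e^*$ to $0$, one at a time. Lemma 2 and $s\ge3$ give
$$\|\bar\Gamma_I(0)-e^*\|_h\lesssim\kappa a+h^s\lesssim a^{3/2}.\tag{15}$$
This bias is $\lesssim a^{5/4}$ in the supremum norm. A coordinate is a linear functional of norm at most $\sqrt n$, so (iv) gives $\|Z_I(0)\|_\infty\prec D^{-1/2}\lesssim\eta$. Each round of Step 2 therefore improves the error bound from $a$ to $\max(a^{5/4},\eta)$. By Lemma 1, Step 2 ends after a fixed number of rounds with $\|e^*\|_\infty\lesssim\eta$ w.h.p.

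Now condition on the pilot, the fold assignment and the two matrices $\hat V$ of Step 3, on the event where Lemma 2 holds. Put $h=h_*$. Then $\kappa\le2n^{-\delta}$ and $h^s\le h^{1/2}\eta$. We claim that the output $e$ of a vertex at height $t$ satisfies
$$\|\mathbb Ee-e^*\|_h\lesssim h^{1/2}\eta\,n^{-\delta t}+h^s,\qquad \langle f,e-\mathbb Ee\rangle\prec N^{-1/2}\quad\text{uniformly in }\|f\|_2=1.\tag{16}$$
Note that (16) implies $\|\mathbb Ee\|_\infty\lesssim\eta$ and $\|e\|_\infty\prec\eta$.

For a leaf, (16) follows from (15) with $a=\eta$ and from (iv). At any other vertex, the children's outputs and the data in its own fold are independent. Hence
$$\mathbb Ee=\bar\Gamma_I[\mathbb Ee^1,\dots,\mathbb Ee^K].$$
Change these arguments to $e^*$, one at a time. By (ii) and (iii),
$$\|\mathbb Ee-e^*\|_h\lesssim n^{-\delta}\max_l\|\mathbb Ee^l-e^*\|_h+h^s.$$
This is the first part of (16). For the second part, write
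$$e-\mathbb Ee=Z_I(0)+\{Z_I[e^1,\dots,e^K]-Z_I(0)\}+\sum_lA_l(e^l-\mathbb Ee^l),$$
where $A_l=\partial_l\bar\Gamma_I[e^1,\dots,e^{l-1},0,\mathbb Ee^{l+1},\dots,\mathbb Ee^K]$.

The operator $A_l$ is independent of $e^l$, and its spectral norm is $\prec n^{-\delta}$ by (iii). Conditionally on $A_l$, apply (16) to the functional $A_l^*f$. Treat the term in braces by (iv), conditionally on the children. Both contributions to $\langle f,e-\mathbb Ee\rangle$ are $\prec n^{-\delta}N^{-1/2}$. This proves (16).

Since $n^{-\delta k}\le h^s$, the root and its children have bias $\lesssim h^s$. With $w_i$ as in (14) and $\|f\|_2=1$, we have proved the representation
$$\langle f,\hat\theta-\theta^*\rangle=\sum_{i\in I_0}w_i^\top\varepsilon_i+\mathrm{rem},\qquad \mathrm{rem}\prec h^s+n^{-\delta}N^{-1/2}.\tag{17}$$
Now $\eta^s\lesssim D^{-s/2}+n^{-s}+N^{-3/4}$. Thus (17) and the bound $\|e\|_\infty\prec\eta$ prove Theorem 1.

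For Theorem 2, let $\sigma^2$ be the variance of the sum in (17). Condition 3 and (i) give
$$(CL^4N)^{-1}\le\sigma^2\le CL^5/N.$$
The remainder is therefore $o_p(\sigma)$. By (4), $\sum_i\mathbb E(w_i^\top\varepsilon_i)^4\lesssim N^{-2}D^{-1}=o(\sigma^4)$. Lyapunov's theorem gives normality, and Chebyshev's inequality gives $\sum_i(w_i^\top\varepsilon_i)^2/\sigma^2\to1$ in probability.

It remains to show that $\sum_i(\hat\xi_i-w_i^\top\varepsilon_i)^2=o_p(\sigma^2)$. Each difference has two parts. The first involves $(R_i[e^1,\dots,e^K]-Q_i)\varepsilon_i$, and its expected squares sum to $\lesssim n^{-2\delta}/N$.

The second part is $(q_0D)^{-1}\langle\hat V^{-1}f,B_i^*R_i[e^1,\dots,e^K]\mu_i\rangle$. Change its arguments to $e^*$, one at a time, and use (9), (11), (16) and independence. This shows that it is $\prec(\rho_i/D)N^{-1/2}$. Its expected squares sum to $\lesssim1/(DN)$. Both sums are $o(\sigma^2)$. ∎

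### A.5 Proof of Proposition 1

Centering only translates the cells, so we work before centering. We have $\pi_{ij}=\xi_i^\top(\beta_j^*,v_j)$, where $\xi_i=(1,\gamma^*\circ u_i)$. For a small constant $c_0$, let $T_i$ be the union of the cells contained in $\{x:|x|\le(1-c_0)|\xi_i|\}$. The density of $\pi_{ij}$ is bounded above, and is bounded below within distance $c_0/2$ of $T_i$. Since $n\tau=(\log n)^2$, binomial tail bounds give Condition 4(a).

Fix a separated pair $i,i'$, and put $d=u_i-u_{i'}$. Since $\gamma_1^*=1$, the angle between $\xi_i$ and $\pm\xi_{i'}$ is bounded below. For small $c_0$, every point of the ball therefore has $\pi_i\in T_i$ or $\pi_{i'}\in T_{i'}$. Define
$$W=\mathbb E\Big[1\{\pi_i\in T_i,\ \pi_{i'}\in T_{i'}\}\{\varphi_1(\pi_i)-\varphi_2(\pi_{i'})-(d\circ c)^\top v\}^2\Big].$$
We claim that, when $c_1=0$,
$$|c|^2+\min_y\Big\{\int_{T_i}(\varphi_1-y)^2+\int_{T_{i'}}(\varphi_2-y)^2\Big\}\le CW.\tag{18}$$

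The span of $\xi_i,\xi_{i'}$ equals that of $\xi_i,(0,d\circ\gamma^*)$. Inspection of the first two coordinates shows that $(0,d\circ c)$ is at distance at least $|c|/C$ from this span. Integrating along directions orthogonal to the span, near the origin, gives $|c|^2\le CW$. We may thus drop the linear term from $W$ at the cost of a constant.

Next consider the two centered segments of half-length $1-c_0$ in the directions $\xi_i$ and $\xi_{i'}$. The density of $(\pi_i,\pi_{i'})$ is bounded below on a fixed neighborhood of their images. Along these images, choose a connected chain of boundedly many rectangles inside that neighborhood and inside $T_i\times T_{i'}$. They can be chosen with sides and overlaps bounded below, and with projections covering $T_i$ and $T_{i'}$. On each rectangle, $\iint(\varphi_1-\varphi_2)^2$ controls the squared distance of both functions from one constant. The overlaps control the differences between these constants. This proves (18).

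Restrict to functions constant on cells, modulo a common constant. Let $W_n$ be the sample version of $W$. By (18), each of its $n$ summands is a quadratic form bounded by $CW/(n\tau)$. The matrix Chernoff bound gives $W_n\ge W/2$ w.h.p., simultaneously for all separated pairs.

Take for $\varphi_1,\varphi_2$ the minimizers in $H_i(e)$ and $H_{i'}(e)$. Then $W_n\le2\{H_i(e)+H_{i'}(e)\}$. Every event is counted in at least one of these two forms. By (18) and Condition 4(a), for some $y$,
$$\|e\|_2^2\le n^{-1}\sum_j(b_j-y)^2+|c|^2\le C\{H_i(e)+H_{i'}(e)\}.$$
Summing over separated pairs with weights $\rho_i\rho_{i'}$ gives Condition 4(b). ∎

### A.6 Proof of Theorem 3

Put $\rho=D/m$, and split the actors into two nearly equal classes. Class 0 has $u_i=0$ and $\alpha_i=0$. Class 1 has $u_i=(1,\dots,1)$ and $\alpha_i=10$. Let $z_{ij}=u_i\circ v_j$ and
$$G(x)=\{x+10+w(x)\}/40 .$$
In each construction, $w$ has bounded derivatives up to order $s$, and $|w|,|w'|\le1/2$. Centering of $\beta$ is absorbed into the $\alpha_i$.

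We compare $\gamma^0=(1,0,\dots,0)$ with $\gamma^1=(1,\Delta,0,\dots,0)$. It suffices to find two priors, supported on $\mathcal M_n$ w.h.p., under which the laws of the edges and covariates have total variation distance $o(1)$. Every estimator then has error at least $\Delta/2$ with worst-case probability at least $1/2-o(1)$.

**The term $N^{-1/2}$.** Take $w=0$, and under both priors let $(\beta_j,v_j)$ be uniform on the ball. Proposition 1 applies. The Kullback–Leibler divergence is at most $CN\Delta^2$, so any $\Delta=o(N^{-1/2})$ works.

**The term $D^{-s/2}$.** Fix $0<\delta'<\delta/s$ and put $\ell=D^{-1/2}n^{-\delta'}$. Under both priors take
$$w(x)=\ell^s\chi(x)\sin\{(x-10)/\ell\},$$
where $\chi$ is smooth, zero on $[-2,2]$ and one on $[8,12]$. Fix an integer $M$ with $\delta'M>1$. Let $\Delta=c_0\ell^s$ for a small constant $c_0$ depending on $M$.

Under the first prior, the $(\beta_j,v_j)$ are i.i.d. uniform on the union of those segments $[l\ell,(l+1)\ell)\times\{v\}$ that lie in the unit ball. This union contains the ball of radius $1-\ell$. The second prior keeps the law of $(l,v)$, and gives $t=\beta/\ell-l$ a conditional density $q$ chosen below.

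Fix $(l,v)$ and put $\vartheta=l+v_1/\ell$. The edge probabilities of the two classes are $p_0+\rho y_0$ and $p_1+\rho y_1$. Here $p_0,p_1\asymp\rho$ depend only on $(l,v)$, and
$$40y_0=\ell t,\qquad 40y_1=\ell t+\ell^sY(t).$$
Under the two hypotheses, $Y$ equals respectively
$$Y_0(t)=\sin(t+\vartheta),\qquad Y_1(t)=c_0v_2+\sin(t+\vartheta+c_0v_2\ell^{s-1}).$$

The functions $t^rY_0(t)^{r'}$, $r+r'\le M$, are linearly independent on $[0,1]$. Indeed, a polynomial relation would extend to all real $t$, and the sine takes each of its values infinitely often. By compactness in $\vartheta$ modulo $2\pi$, their Gram matrix has a uniformly bounded inverse.

Since $|Y_1-Y_0|\le2c_0$, for small $c_0$ we can solve the linear equations
$$\int_0^1t^rY_1^{r'}q\,dt=\int_0^1t^rY_0^{r'}\,dt\qquad(r+r'\le M)$$
with $q-1$ in the span of these functions and $|q-1|\le1/2$. Proposition 1 applies to both priors. All moments of $(y_0,y_1)$ up to order $M$ now agree.

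Relative to $y_0=y_1=0$, the likelihood ratio of column $j$ is
$$\prod_i\Big\{1+\rho\,y_{(i)}\frac{x_{ij}-p_{(i)}}{p_{(i)}(1-p_{(i)})}\Big\},$$
where $(i)$ denotes the class of $i$. The terms in the expansion of this product are orthogonal. Those of degree $r$ have total squared $L^2$ norm at most $(CD\ell^2)^r$. Those of degree at most $M$ have the same average under both priors.

The two laws of a column and its covariate are thus within $O(n^{-\delta'M})=o(1/n)$ in total variation. Columns are independent under each prior, so the total distance is $o(1)$. In this construction and the previous one, both priors use the same $G$.

**The term $n^{-s}$.** Take $w=0$ and $\gamma^0$, and fix a design from Proposition 1 that satisfies Condition 4. Move each $\beta_j$ within its class-0 cell, so that these points are at least $1/(Cn)$ from one another and from the cell boundaries. Adjust $v_{j1}$ so that the class-1 indices do not change. Cell memberships are preserved, and the first covariate does not enter $H_i$. Condition 4 therefore still holds.

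For the alternative, take $\gamma^1$ with $\Delta=n^{-s}/C$, and $\beta_j'=\beta_j-\Delta v_{j2}$. The class-1 indices and all cell memberships are again unchanged. Let $w$ be a sum of disjoint smooth bumps of width of order $1/n$, with $w(\beta_j')=\Delta v_{j2}$. Its first $s$ derivatives are bounded. Every edge probability is unchanged, so the two laws coincide. The three constructions together prove (a).

**Part (b).** Transpose the second construction. The events form the two classes, with $\beta_j\in\{0,10\}$, and the priors are placed on $(\alpha_i,v_i)$. Take $\ell=(1+N/m)^{-1/2}n^{-\delta'}$. Conditions 1–3 hold. Since $n\rho\ell^2\le n^{-2\delta'}$, the two laws of a row are within $O(n^{-\delta'M})$ in total variation. This is $o(1/m)$ for large $M$. ∎

## References

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

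Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. arXiv:2007.05403.

Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. *Journal of Econometrics* 84, 351–381.

Chen, J., Gao, J. and Li, D. (2013). Estimation in single-index panel data models with heterogeneous link functions. *Econometric Reviews* 32, 928–955.

Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics* 192, 291–312.

Gao, W. Y. (2020). Nonparametric identification in index models of link formation. *Journal of Econometrics* 215, 399–413.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85, 1033–1063.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35, 303–316.

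Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* 58, 71–120.

Jochmans, K. (2018). Semiparametric analysis of network formation. *Journal of Business & Economic Statistics* 36, 705–713.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Li, M., Shi, Z. and Zheng, Y. (2024). Bagging the network. arXiv:2410.23852.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer.

Qu, L., Chen, L., Yan, T. and Chen, Y. (2024). Inference in semiparametric formation models for directed networks. arXiv:2405.19637.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

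Wu, Z., Wang, Q. and Yan, T. (2026). Inference in covariate-adjusted bipartite network models. arXiv:2603.29485.

Yan, Z., Li, J. and Zhang, Y. (2026). Penalized likelihood for dyadic network formation models with degree heterogeneity. arXiv:2605.00771.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
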